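# Solving Quantum Adversarial Entanglement Games with a Size-Independent Number of Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantum multiplicative matrix weight (QMMW) algorithm of Du, Hsieh and Tao, the discriminator is a density matrix, and entanglement is tested by confining the generator to separable states. We ask how many copies of a *mixed* target are needed to solve this constrained game. We prove that $\mathrm{poly}(1/\varepsilon)$ copies suffice, for any number of parties and any local dimensions, both to estimate its value and to prepare near-optimal strategies as quantum states. For general unitarily invariant classes of discriminators, the cost is governed by an effective rank of the class. Consequently, the Hilbert–Schmidt distance to the fully separable states can be estimated from $\mathrm{poly}(1/\varepsilon)$ copies. The best previous bound for $n$ parties was $n^{O_\varepsilon(1)}$, for distinguishing distance zero from distance $\varepsilon$. For states of rank $k$, the trace distance to the fully separable states can be estimated from $\mathrm{poly}(k/\varepsilon)$ copies.

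## I. Introduction

A quantum computer can process an unknown state without first describing it. Quantum generative adversarial learning (QuGAL) [2] is built on this ability: a generator imitates the state while a discriminator looks for the difference. Du, Hsieh and Tao [1] turned QuGAL into an entanglement test by allowing only separable outputs from the generator. Their QMMW algorithm has an unusual feature. Its discriminator is itself a quantum state, which is compared with the data through a swap test.

Two questions about this game appear to be unexamined. First, a single evaluation of the loss costs a number of copies independent of the system size, but is the same true of *solving* the game? The convergence bound of [1] grows with the number of qubits, and the entanglement test there concerns bipartite pure states. Second, does it matter that the discriminator is a state? Against arbitrary measurements, testing mixed-state separability takes exponentially many copies in the number of qubits [9, 10].

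Both answers are yes. Our main results are the following.

- The value of the constrained QMMW game can be estimated to error $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ copies of any multipartite mixed state. The same number suffices to prepare both strategies of an approximate equilibrium (Theorems 1 and 8).
- If the discriminators have at most $r$ eigenvalues of modulus above $\varepsilon/120$, then $\mathrm{poly}(r/\varepsilon)$ copies suffice. A polynomial dependence on such an effective rank is necessary (Theorems 1 and 2).
- The distance to full separability can be estimated at a size-independent cost in every Schatten $p$-norm with $p>1$, and in trace norm for states of bounded rank (Corollary 9).

The polynomials have large degree, and the measurements act on many copies at once.

### A. Related Works

The product test of Harrow and Montanaro [4], sharpened in [5, 6], has size-independent cost for pure states. An adversarial test for bipartite mixed states appears in [3], with a guarantee that depends on the number of qubits. For explicitly given bipartite states, Hilbert–Schmidt separability is decidable in polynomial time at constant accuracy [18, 19].

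Two recent papers are closest to ours.

- Bernasconi and Malavolta [7] distinguish fully separable $n$-party states from states at Hilbert–Schmidt distance $\varepsilon$, using $n^{O_\varepsilon(1)}$ copies. They filter each party and then reduce its dimension (see also [16]).
- Bao, Helsen and Nguyen [8] estimate the largest overlap with a *single pure product state* from $2^{\tilde O(\varepsilon^{-5})}$ copies. We take two ideas from them: merging the parties by a random colouring, analysed through the parity of swap signs, and keeping the large eigenvalues of each block marginal.

Our Lemma 3 extends the colouring argument of [8] to indefinite operators, as is needed for mixtures. Lemma 4 shows that the generator can be compressed even when the target is far from its own compression. Our main algorithmic step is to use a random purification [12] of each filtered marginal as a program for the generator. The generator then has few classical parameters, although its output is never described, and threshold search [11] can optimize them. We also use density matrix exponentiation [14, 15], Maurey's sampling argument and Nesterov's smoothing [20].

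Section II defines the game and states the copy bounds. Section III gives the algorithm, Section IV gives the applications, and Section V concludes. The longer proofs are in the supplemental materials (SM).

## II. The entanglement game and its copy complexity

Let $\rho$ be a state on $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_n$, and let $d=\dim\mathcal H<\infty$. Write $\mathrm{Sep}$ for the convex hull of the pure product states, $\|\cdot\|_p$ for Schatten norms, and $\mathrm{dist}_2$ for Hilbert–Schmidt distance. The QMMW loss is

$$\mathcal L(\sigma_G,\sigma_D)=\tfrac12+\tfrac12\operatorname{Tr}\sigma_D(\rho-\sigma_G),$$

where $\sigma_G\in\mathrm{Sep}$ and $\sigma_D$ is any state. The generator minimizes and the discriminator maximizes. (Both orientations occur in [1]. In the opposite one, $\sigma_G=I/d$ is within $1/(2d)$ of optimal for every target.)

More generally, a *discriminator class* is a nonempty compact convex set $\mathcal D$ of Hermitian operators with $\|D\|_\infty\le1$, closed under $D\mapsto KDK^\dagger$ whenever $\|K\|_\infty\le1$. Its *effective rank* $r(\eta)$ is the largest number of eigenvalues of modulus above $\eta$ of any $D\in\mathcal D$, or $1$ if that number is zero. For $\kappa\in[0,1]$, define

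$$\Psi_\kappa(X)=\max_{D\in\mathcal D}\big(\operatorname{Tr}DX-\kappa\|D\|_2^2\big),\qquad v_\kappa(\rho)=\min_{\sigma\in\mathrm{Sep}}\Psi_\kappa(\rho-\sigma).$$

The value of the game is $v_0$. Positive $\kappa$ is needed only for Theorem 8.

QMMW corresponds to $\mathcal D=\{D\succeq0:\operatorname{Tr}D\le1\}$, for which $r(\eta)\le1/\eta$. Since $\rho-\sigma$ is traceless, in this case

$$v_0(\rho)=\min_{\sigma\in\mathrm{Sep}}\lambda_{\max}(\rho-\sigma),$$

and the equilibrium loss is $(1+v_0)/2$.

Throughout, poly denotes a universal polynomial, independent of $n$, the dimensions, $\mathcal D$ and $\kappa$.

**Theorem 1.** *Let $0<\varepsilon<1$ and $r=r(\varepsilon/120)$. There is an algorithm that uses $\mathrm{poly}(r/\varepsilon)$ copies of $\rho$ and outputs a number $\hat v$ and a quantum register. With probability at least $2/3$, $|\hat v-v_\kappa(\rho)|\le\varepsilon$. The unconditional state $\sigma_G$ of the register satisfies*

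$$\Psi_\kappa(\rho-\sigma_G)\le v_\kappa(\rho)+\varepsilon,\qquad \mathrm{dist}_2(\sigma_G,\mathrm{Sep})\le\varepsilon .$$

**Theorem 2.** *Let the parties be qubits. Suppose that $\mathcal D$ consists of positive semidefinite operators, or that $\mathcal D=-\mathcal D$. If $r(10\varepsilon)$ exceeds an absolute constant, then estimating $v_0$ to error $\varepsilon$ with probability $2/3$ requires $\Omega(r(10\varepsilon))$ copies.*

The proofs are in SM (F) and SM (G). For a sequence of such classes on growing numbers of qubits, size-independent estimation at every accuracy is therefore possible exactly when $r(\varepsilon)$ stays bounded for every $\varepsilon$.

## III. A generator programmed by the marginals

Write $\Psi=\Psi_\kappa$ and $v=v_\kappa(\rho)$, and set

$$\eta=\varepsilon/120,\qquad \delta=\eta/\sqrt r,\qquad q=\lceil\delta^{-6}\rceil,\qquad\theta=\delta^4/q. \tag{1}$$

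The function $\Psi$ is convex, is $1$-Lipschitz in trace norm, and satisfies $0\le\Psi(X)\le\|X\|_1$. It also satisfies $\Psi(KXK^\dagger)\le\Psi(X)$ for contractions $K$, so it depends only on the spectrum.

Each $D\in\mathcal D$ is the sum of an operator of Hilbert–Schmidt norm at most $\sqrt r$ and one of operator norm at most $\eta$. Hence

$$\|X\|_1,\|Y\|_1\le2,\quad\|X-Y\|_2\le a\delta\quad\Longrightarrow\quad|\Psi(X)-\Psi(Y)|\le(a+4)\eta. \tag{2}$$

The first step removes the dependence on $n$. A colouring $C:[n]\to[q]$ merges the parties into $q$ blocks, where an empty block has Hilbert space $\mathbb C$. Let $\mathrm{Sep}_C\supseteq\mathrm{Sep}$ be the set of states that are separable across the blocks.

**Lemma 3.** *Let $C$ be uniformly random. For any choice of states $\sigma_C\in\mathrm{Sep}_C$,*

$$\mathrm{dist}_2(\mathbb E\,\sigma_C,\mathrm{Sep})\le2q^{-1/6}+d^{-1/2}.$$

The second step removes the dependence on the dimensions. For a state $\tau$ on $\mathcal H$, let $\Pi_b$ project onto the eigenvalues at least $\theta$ of its marginal on block $b$. We call $\Pi=\bigotimes_b\Pi_b$ the *heavy projector* of $\tau$.

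**Lemma 4.** *With the parameters (1), let $\Pi$ be the heavy projector of $\rho$. For every colouring $C$ and every $\sigma\in\mathrm{Sep}_C$,*

$$\Psi(\rho-\Pi\sigma\Pi)\le\Psi(\rho-\sigma)+8\eta.$$

The range of each $\Pi_b$ is small, but describing it would take a dimension-dependent number of copies. The next lemma lets us address its vectors without describing them.

**Lemma 5.** *Let $\delta,\theta\in(0,1)$ and $q\ge1$ be arbitrary, let $d\ge\delta^{-2}$, and fix a colouring $C$. There are $\exp(\mathrm{poly}(q/(\delta\theta)))$ known channels $G_\alpha$ with the following property. Every state $\tau$, with heavy projector $\Pi$, has an associated random program state $\Xi$ such that:*

1. *For every value of $\Xi$ and every $\alpha$, $G_\alpha(\Xi)\in\mathrm{Sep}_C$.*
2. *For every value of $\Xi$ and every $\sigma\in\mathrm{conv}(\mathrm{Sep}_C\cup\{0\})$, some $\alpha$ satisfies $\|G_\alpha(\Xi)-\Pi\sigma\Pi\|_2\le3\delta$.*
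3. *A channel independent of $\tau$ prepares $\mathbb E[\Xi^{\otimes m}]$ to trace-norm error $\zeta$ from $\mathrm{poly}(mq/(\delta\theta\zeta))$ copies of $\tau$.*

It remains to score one candidate, and to choose among exponentially many.

**Lemma 6.** *With the parameters (1), $\mathrm{poly}(1/\delta)$ copies of unknown states $\rho$ and $\sigma$ suffice to estimate $\Psi(\rho-\sigma)$ to error $5\eta$ with probability $0.9$.*

**Lemma 7.** *Let $0<\eta\le1/10$. Let $\chi$ and $\Xi$ be fixed unknown states, and let $G_1,\dots,G_M$ be known channels. Suppose that, for every $\sigma$, a known measurement on $(\chi\otimes\sigma)^{\otimes m}$ estimates $\varphi(\sigma)\in[-3,3]$ to error $5\eta$ with probability $0.9$. Put $\varphi^*=\min_\alpha\varphi(G_\alpha(\Xi))$. Then $\mathrm{poly}(m,\log M,1/\eta)$ copies of $\chi\otimes\Xi$ suffice to find $\hat v\in[-4,4]$ and $\hat\alpha$ such that, with probability at least $1-\eta$,*

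$$|\hat v-\varphi^*|\le6\eta,\qquad\varphi(G_{\hat\alpha}(\Xi))\le\varphi^*+11\eta.$$

Lemmas 3–7 are proved in SM (A)–(E).

> **Algorithm 1: The programmed generator**
>
> **Input:** copies of $\rho$; $\mathcal D$; $\kappa$; $\varepsilon$.
>
> 1. If $d<\delta^{-2}$, perform tomography, output the value and an optimal separable state for the estimate, and stop.
> 2. Draw a uniformly random colouring $C:[n]\to[q]$.
> 3. Use Lemma 5, with $\tau=\rho$ and $\zeta=\delta$, to prepare in one batch all the programs needed below.
> 4. Apply Lemma 7 to $\varphi(\sigma)=\Psi(\rho-\sigma)$, with the estimator of Lemma 6.
> 5. Output $\hat v$, and apply $G_{\hat\alpha}$ to one unused program.

The algorithm examines $2^{\mathrm{poly}(r/\varepsilon)}$ candidates, but its copy cost depends only on the logarithm of this number.

## IV. Applications to QMMW and the entanglement test

For the game of [1], the discriminator can be prepared as well.

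**Theorem 8.** *Let $v_0=\min_{\sigma\in\mathrm{Sep}}\lambda_{\max}(\rho-\sigma)$ and $0<\varepsilon<1$. There are two channels, each acting on $\mathrm{poly}(1/\varepsilon)$ copies of $\rho$, whose outputs $\sigma_G$ and $\sigma_D$ satisfy $\mathrm{dist}_2(\sigma_G,\mathrm{Sep})\le\varepsilon$ and*

$$\max_{\text{states }\tau}\operatorname{Tr}\tau(\rho-\sigma_G)\le v_0+\varepsilon,\qquad\min_{\sigma\in\mathrm{Sep}}\operatorname{Tr}\sigma_D(\rho-\sigma)\ge v_0-\varepsilon.$$

The proof is in SM (H). When $v_0>\varepsilon$, the state $\sigma_D$ is an entanglement witness held in quantum form. A swap test against it accepts $\rho$ more often than it accepts any separable state, by at least $(v_0-\varepsilon)/2$.

Other discriminator classes give the usual distances.

**Corollary 9.** *The following hold for all $n$ and all local dimensions.*

1. *For $1<p\le\infty$ with conjugate exponent $p'$, the distance $\min_{\sigma\in\mathrm{Sep}}\|\rho-\sigma\|_p$ can be estimated to error $\varepsilon$ from $(2/\varepsilon)^{O(p')}$ copies.*
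2. *If $\rho$ has rank at most $k$, then $\min_{\sigma\in\mathrm{Sep}}\frac12\|\rho-\sigma\|_1$ can be estimated to error $\varepsilon$ from $\mathrm{poly}(k/\varepsilon)$ copies. The rank of $\sigma$ is unrestricted.*
3. *The Hilbert–Schmidt nearest separable state $\sigma^*$ to $\rho$ can be prepared to Hilbert–Schmidt error $\varepsilon$ by a channel acting on $\mathrm{poly}(1/\varepsilon)$ copies.*

*Proof.* For item 1, apply Theorem 1 to the Hermitian unit ball of $\|\cdot\|_{p'}$, which has $r(\eta)\le\eta^{-p'}$.

For item 2, use $\{0\preceq D\preceq I:\operatorname{Tr}D\le k\}$, which has $r(\eta)\le k/\eta$. The operator $\rho-\sigma$ has at most $k$ positive eigenvalues, so $\Psi_0(\rho-\sigma)=\frac12\|\rho-\sigma\|_1$.

For item 3, run Theorem 1 for $p=2$ at accuracy $\varepsilon'$, and choose $\sigma_0\in\mathrm{Sep}$ within $\varepsilon'$ of $\sigma_G$. Convexity of $\mathrm{Sep}$ gives

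$$\|\sigma_0-\sigma^*\|_2^2\le\|\rho-\sigma_0\|_2^2-\|\rho-\sigma^*\|_2^2\le(v_0+2\varepsilon')^2-v_0^2=O(\varepsilon').$$

Take $\varepsilon'$ to be a small constant times $\varepsilon^2$. ∎

## V. Conclusion

The trace-one discriminator of QMMW makes the entanglement game solvable from a number of copies that depends only on the accuracy. This holds for mixed targets and any number of parties, and the effective rank of the discriminator determines how far it extends.

Two questions remain. The first is to find the optimal exponents, which our bounds do not determine. The second is whether $\sigma_G$ can be made close to $\mathrm{Sep}$ in trace norm at a size-independent cost.

## Supplemental Materials

The upper bounds use three known tools.

**Random purification** ([12]; see [13, Theorem 1.1]). Let $R\le\dim\mathcal K$. There is a channel that maps $\tau^{\otimes m}$, for every state $\tau$ on $\mathcal K$ of rank at most $R$, to $\mathbb E(\xi\xi^\dagger)^{\otimes m}$. Here $\xi\in\mathcal K\otimes\mathbb C^R$ is a uniformly random purification of $\tau$.

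**Threshold search** ([11, Theorem 1.1]). Consider $M$ known two-outcome measurements and an unknown state. Using $O((\log^2M+\log\frac1\zeta)\log\frac1\zeta)$ copies, one can either name a measurement with acceptance probability above $1/2$, or declare that all have acceptance probability at most $3/4$. The answer is wrong with probability at most $\zeta$.

**Eigenvalue measurement.** Let $\Delta$ be an unknown state or a difference of two unknown states. There is an instrument whose Kraus operators are functions of $\Delta$, and whose outcome $t$ always satisfies $|t-\lambda|\le\beta$ on an eigenvector of eigenvalue $\lambda$. It can be implemented to diamond-norm error $\zeta$ from $\mathrm{poly}(1/(\beta\zeta))$ copies of the states.

To obtain this form, apply [15, Lemma 8] to the states tensored with $|1\rangle\langle1|$. This implements controlled-$e^{-i\Delta}$ to error $\zeta'$ from $O(1/\zeta')$ copies. Phase estimation with accuracy $\beta$ and failure probability $\zeta^2$ has Kraus operators $M_t(\Delta)$. Set $M_t(\lambda)=0$ for $|t-\lambda|>\beta$ and renormalize for each $\lambda$. This changes the Stinespring isometry by $O(\zeta)$ in operator norm.

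### SM (A) Proof of Lemma 3

Let $F_i$ swap party $i$ between two copies of $\mathcal H$. For a unit vector $\psi$, put

$$p(\psi)=\Big\|\prod_i\tfrac{I+F_i}2\,(\psi\otimes\psi)\Big\|^2,$$

and let $\Lambda(\psi)$ be its largest squared overlap with a product unit vector. We need the product-test bound

$$p(\psi)\le\tfrac12\big(1+\Lambda(\psi)\big). \tag{3}$$

For completeness, here is the induction of [5, 6]. The case $n=1$ is trivial. Take a Schmidt decomposition $\psi=\sum_j\sqrt{\lambda_j}\,u_j\otimes\psi_j$ at the first party, and let $S=\prod_{i\ge2}(I+F_i)/2$. Then

$$p(\psi)\le\sum_{j,l}\lambda_j\lambda_l\|S(\psi_j\otimes\psi_l)\|^2.$$

For $j\ne l$ the squared norm is at most $1/2$, because $\psi_j\perp\psi_l$ and the range of $S$ is symmetric. Hence $p(\psi)\le\frac12+\frac12\sum_j\lambda_j^2\Lambda(\psi_j)$. Since $\lambda_j\Lambda(\psi_j)\le\Lambda(\psi)$, this proves (3).

Now fix a Hermitian $D$ with $\|D\|_2\le1$. Let $h$ and $h_C$ be the maxima of $\operatorname{Tr}D\sigma$ over $\mathrm{Sep}$ and $\mathrm{Sep}_C$. By the separating hyperplane theorem, it suffices to prove

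$$\mathbb E\,h_C-h\le2q^{-1/6}+d^{-1/2}. \tag{4}$$

Note that $h\ge\operatorname{Tr}D/d\ge-d^{-1/2}$.

*Parity.* For $T\subseteq[n]$, let $J_T$ project onto the joint eigenspace on which $F_i=-1$ exactly for $i\in T$. Let $Q_C$ be the sum of the $J_T$ over nonempty $T$ that meet every block in an even number of parties. Put

$$\mu_C=\operatorname{Tr}Q_C(D^2\otimes D^2)\in[0,1].$$

Fix a nonempty $T$ and the colours of all but one of its elements. At most one colour of the last element makes every intersection even. As in [8], it follows that $\mathbb E\,\mu_C\le1/q$.

*Stationarity.* Let the block-product unit vector $y=\bigotimes_by_b$ attain $h_C$, and set $w=Dy$. Then $ww^\dagger\preceq D^2$. Write $y_{-b}$ for the product of the factors other than $y_b$. By optimality, $y_b$ is a top eigenvector of $\langle y_{-b}|D|y_{-b}\rangle$, so

$$\langle y_{-b}|w\rangle=h_C\,y_b. \tag{5}$$

Let $S_b=\prod_{C(i)=b}(I+F_i)/2$, and define

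$$e_b=(I-S_b)(y\otimes y),\qquad f_b=\|e_b\|^2,\qquad e=\sum_be_b,\qquad f=\sum_bf_b.$$

The vector $y\otimes y$ is invariant under swapping any whole block, and $I-S_b$ annihilates $J_\emptyset$. Therefore $Q_Ce=e$.

For $b\ne b'$ we have $\langle e_b,e_{b'}\rangle=f_bf_{b'}$, so $\|e\|^2\le f+f^2$. Equation (5) gives $\langle e,w\otimes w\rangle=h_C^2f$. By Cauchy–Schwarz,

$$h_C^4f^2\le(f+f^2)\,\|Q_C(w\otimes w)\|^2\le(f+f^2)\,\mu_C. \tag{6}$$

*Rounding.* If $h_C\le2\mu_C^{1/6}$, then $h_C-h\le2\mu_C^{1/6}+d^{-1/2}$.

Otherwise (6) gives $f/(1+f)\le\mu_C^{1/3}/16$, and so $f\le\mu_C^{1/3}/15$. Since $p(y)=\prod_b(1-f_b)\ge1-f$, inequality (3) provides a fully product unit vector $x$ with $|\langle x,y\rangle|^2\ge1-2f$. Hence

$$h_C-h\le\|yy^\dagger-xx^\dagger\|_2\le2\sqrt f\le\mu_C^{1/6}.$$

In both cases $h_C-h\le2\mu_C^{1/6}+d^{-1/2}$, and Jensen's inequality gives (4). ∎

### SM (B) Proof of Lemma 4

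For any state $\rho$ and projector $W$,

$$(I-W)\rho(I-W)\preceq a^2I\quad\Longrightarrow\quad\|\rho-W\rho W\|_2\le2a. \tag{7}$$

Indeed, $\rho-W\rho W=\rho(I-W)+(I-W)\rho W$, and $\|\rho(I-W)\|_2\le\|\rho^{1/2}\|_2\,\|\rho^{1/2}(I-W)\|_\infty\le a$.

The state $\rho$ need not be close to $\Pi\rho\Pi$, so we enlarge the projector. Let $\rho'=(I-\Pi)\rho(I-\Pi)$, let $Q$ project onto its eigenvalues at least $\delta^2$, and put $W=\Pi+Q$. This is a projector, and

$$(I-W)\rho(I-W)=(I-Q)\rho'(I-Q)\preceq\delta^2I.$$

Thus $\|\rho-W\rho W\|_2\le2\delta$.

We next show that block-product vectors barely meet $Q$. For such a unit vector $x$, write

$$(I-\Pi)x=\sum_bz_b,\qquad z_b=\Pi_1\cdots\Pi_{b-1}(I-\Pi_b)x.$$

The $z_b$ are orthogonal. Each is a block-product vector whose $b$-th factor lies in the range of $I-\Pi_b$, so $\langle z_b,\rho z_b\rangle\le\theta\|z_b\|^2$. Consequently,

$$\delta\|Qx\|\le\langle x,\rho'x\rangle^{1/2}\le\sum_b\|\rho^{1/2}z_b\|\le\sqrt{q\theta}=\delta^2.$$

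Hence $\|Wx-\Pi x\|\le\delta$. Averaging over a decomposition of $\sigma$ gives $\|W\sigma W-\Pi\sigma\Pi\|_2\le2\delta$.

It follows that $\rho-\Pi\sigma\Pi$ is within $4\delta$ of $W(\rho-\sigma)W$ in Hilbert–Schmidt norm. Now apply (2) and $\Psi(WXW)\le\Psi(X)$. ∎

### SM (C) Proof of Lemma 5

*The program.* Use separate copies of $\tau$ for each block $b$. On a copy of the marginal $\tau_b$, perform the eigenvalue measurement of $\tau_b$ with accuracy $\theta/4$. Keep the system if $t\ge3\theta/4$, and otherwise replace it by a fixed pure state.

Eigenvalues at least $\theta$ are always kept, and those below $\theta/2$ are never kept. The output $\tilde\tau_b$ therefore satisfies

$$\tilde\tau_b\succeq\theta\,\Pi_b,\qquad\operatorname{rank}\tilde\tau_b\le R:=\lfloor2/\theta\rfloor+1.$$

Let $\xi_b$ be a random purification of $\tilde\tau_b$ with reference space $\mathbb C^R$. If the block has dimension below $R$, use a reference of that dimension and embed it in $\mathbb C^R$. Set

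$$\gamma=\delta/q,\qquad s=\lceil(2/\theta)\ln(4/\gamma)\rceil,\qquad\Xi=\bigotimes_b(\xi_b\xi_b^\dagger)^{\otimes s}.$$

To prepare $m$ programs, run the filter $ms$ times per block, each with error $\zeta/(msq)$. Then apply the random purification channel once per block. This proves item 3.

*Steering one block.* Define a linear map $A_b$ from $\mathbb C^R$ to the block by $A_ba=(I\otimes\langle\bar a|)\xi_b$. Then $A_bA_b^\dagger=\tilde\tau_b$.

Given a unit vector $a$, test the reference of each of the $s$ copies of $\xi_b$ for $\bar a$. Output the block of the first copy that passes, or a fixed state if none does. Each test passes with probability $\|A_ba\|^2$ and then leaves the vector $A_ba/\|A_ba\|$.

Fix a $(\gamma\sqrt\theta/8)$-net $\mathcal N$ of the unit sphere of $\mathbb C^R$, with $\log|\mathcal N|=O(R\log(2/(\gamma\theta)))$. Let $x$ be a unit vector in the range of $\Pi_b$. Since $xx^\dagger\preceq A_bA_b^\dagger/\theta$, there is a unit vector $a_0$ such that $A_ba_0$ is a positive multiple of $x$ and $\|A_ba_0\|\ge\sqrt\theta$.

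For the nearest $a\in\mathcal N$, we have $\|A_ba\|^2\ge\theta/2$, and the normalization of $A_ba$ is within $\gamma/4$ of $x$. All $s$ tests fail with probability at most $\gamma/4$. The output is thus within $\gamma$ of $xx^\dagger$ in trace norm.

*The channels.* Let $L=\lceil\delta^{-2}\rceil$ and $\alpha\in(\mathcal N^q\cup\{*\})^L$. The channel $G_\alpha$ picks $j\in[L]$ uniformly. If $\alpha_j=*$, it outputs $I/d$. Otherwise it steers the $q$ blocks with the $q$ vectors of $\alpha_j$. Item 1 and the bound on the number of channels follow.

For item 2, write $\Pi\sigma\Pi=\mathbb E X$, where $X$ is either $0$ or a pure block-product state with factors in the ranges of the $\Pi_b$. The average of $L$ independent samples has mean squared Hilbert–Schmidt error at most $1/L$. Some such average is therefore within $\delta$ of $\Pi\sigma\Pi$.

Replacing its zero terms by $I/d$ costs at most $d^{-1/2}\le\delta$. Replacing its other terms by their steered approximations costs at most $q\gamma=\delta$. ∎

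### SM (D) Proof of Lemma 6

Let $\Delta=\rho-\sigma$ have eigenvalues $\lambda_j$, and let $N(u)$ be the number of them exceeding $u$. Put $\beta=\delta^2/6$. Perform the eigenvalue measurement of $\Delta$ with accuracy $\beta^2/16$, both on copies of $\rho$ and on copies of $\sigma$.

For $u$ in the grid $\{\beta,2\beta,\dots,\lceil1/\beta\rceil\beta\}$, let $g_u(t)=1/t$ if $t>u$, and $g_u(t)=0$ otherwise. The measurement operators are functions of $\Delta$, so

$$\Gamma(u):=\mathbb E_\rho\,g_u(t)-\mathbb E_\sigma\,g_u(t)=\sum_j\lambda_j\,\mathbb E[g_u(t)\mid\lambda_j].$$

Only eigenvalues above $\beta/2$ contribute, and there are at most $2/\beta$ of them. Whenever $t>u$, we have $|\lambda_j/t-1|\le\beta/16$. So $\Gamma(u)$ is within $1/8$ of $\sum_j\Pr[t>u\mid\lambda_j]$, which lies between $N(u+\beta)$ and $N(u-\beta)$.

Since $0\le g_u\le1/\beta$, Hoeffding's inequality shows that $\mathrm{poly}(1/\beta)$ runs estimate every $\Gamma(u)$ to error $1/4$ with probability $0.95$. Implement these runs with total error $0.05$. Rounding then gives, with probability $0.9$, integers satisfying

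$$N(u+\beta)\le\hat N(u)\le N(u-\beta)\qquad\text{for all grid points }u.$$

Let $\lambda_j^+$ be the $j$-th largest positive eigenvalue, or $0$ if there is none. Let $u_j$ be the largest grid point with $\hat N(u_j)\ge j$, or $0$ if there is none. The last display implies $u_j-\beta\le\lambda_j^+\le u_j+2\beta$. Thus $\max(u_j-\beta,0)$ lies in $[0,\lambda_j^+]$ and is within $3\beta$ of $\lambda_j^+$.

Apply the same procedure to $-\Delta$, halving both failure probabilities. We obtain the spectrum of an operator $\tilde\Delta$ with

$$\|\tilde\Delta\|_1\le2,\qquad\|\Delta-\tilde\Delta\|_1\le2,\qquad\|\Delta-\tilde\Delta\|_\infty\le3\beta.$$

Hence $\|\Delta-\tilde\Delta\|_2\le\delta$. The number $\Psi(\tilde\Delta)$ is determined by this spectrum, and by (2) it is within $5\eta$ of $\Psi(\Delta)$. ∎

### SM (E) Proof of Lemma 7

For each multiple $u$ of $\eta$ in $[-4,4]$ and each $\alpha$, consider the following measurement on $(\chi\otimes\Xi)^{\otimes m}$. Apply $G_\alpha$ to every program, run the estimator, and accept if its result is at most $u$.

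For each $u$, run threshold search over $\alpha$ on fresh copies, with total failure probability at most $\eta$. Let $\hat v$ be the least $u$ for which an index is returned, and let $\hat\alpha$ be that index. If no index is returned, output arbitrary values.

Suppose that all the searches answer correctly. For $u\ge\varphi^*+5\eta$, an optimal $\alpha$ is accepted with probability at least $0.9$, so an index is returned. Thus $\hat v\le\varphi^*+6\eta$.

The returned index is accepted with probability above $1/2$, which forces $\varphi^*\le\varphi(G_{\hat\alpha}(\Xi))\le\hat v+5\eta$. Both claims follow. ∎

### SM (F) Proof of Theorem 1

If $d<\delta^{-2}$, tomography with trace-norm error $\delta$ and failure probability $\delta$ takes $\mathrm{poly}(1/\delta)$ copies. This suffices, because $\Psi$ is $1$-Lipschitz in trace norm. Assume from now on that $d\ge\delta^{-2}$.

Let $v_C=\min_{\sigma\in\mathrm{Sep}_C}\Psi(\rho-\sigma)$, attained at $\sigma_C^*$. Clearly $v_C\le v$. By Lemma 3, $\mathbb E\,\sigma_C^*$ is within $3\delta$ of $\mathrm{Sep}$. Convexity and (2) give

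$$\mathbb E\,v_C\ge\Psi(\rho-\mathbb E\,\sigma_C^*)\ge v-7\eta,\qquad\text{so}\qquad\mathbb E|v-v_C|\le7\eta. \tag{8}$$

First suppose that the programs are prepared exactly, and condition on $C$ and $\Xi$. The registers then hold independent copies of a fixed state, as Lemma 7 requires. Lemmas 4 and 5, together with (2), give

$$v_C\le\varphi^*\le v_C+15\eta.$$

Put $\hat\sigma=G_{\hat\alpha}(\Xi)$. By Lemma 7, with probability at least $1-\eta$,

$$|\hat v-v_C|\le21\eta,\qquad\Psi(\rho-\hat\sigma)\le v+26\eta.$$

On failure, the two left-hand sides are at most $6$ and $2$. Averaging, and using (8) and convexity, we get

$$\mathbb E|\hat v-v|\le34\eta,\qquad\Psi(\rho-\mathbb E\,\hat\sigma)\le v+28\eta.$$

Whether or not the search succeeds, $\hat\sigma\in\mathrm{Sep}_C$. Lemma 3, applied to $\sigma_C=\mathbb E[\hat\sigma\mid C]$, gives $\mathrm{dist}_2(\mathbb E\,\hat\sigma,\mathrm{Sep})\le3\delta$.

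The actual programs have trace-norm error at most $\delta\le\eta$. Therefore

$$\mathbb E|\hat v-v|\le40\eta=\varepsilon/3,\qquad\Psi(\rho-\sigma_G)\le v+29\eta,\qquad\mathrm{dist}_2(\sigma_G,\mathrm{Sep})\le4\delta.$$

Markov's inequality gives the claim about $\hat v$.

Finally, $q$, $1/\theta$, $\log M$ and the cost in Lemma 6 are all $\mathrm{poly}(1/\delta)$. Lemma 7 therefore uses $\mathrm{poly}(1/\delta)$ programs, and Lemma 5 prepares them from $\mathrm{poly}(1/\delta)=\mathrm{poly}(r/\varepsilon)$ copies. ∎

### SM (G) Proof of Theorem 2

We adapt the argument of [9, 10]. We use the fact that $\Omega(m)$ copies are needed to distinguish, with constant advantage, the maximally mixed state on $\mathbb C^m$ from the maximally mixed state on a Haar-random subspace of dimension $m/2$ [17].

Write $r=r(10\varepsilon)$, and let $s=2^j$ be the largest power of two with $s^2\le r/2$. By hypothesis, some $D\in\mathcal D$ has at least $s^2$ eigenvalues above $10\varepsilon$. Closure under contractions then gives $10\varepsilon P\in\mathcal D$ for every projector $P$ of rank at most $s^2$.

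Let $V\cong\mathbb C^s\otimes\mathbb C^s$ be the subspace in which all qubits after the first $2j$ are $|0\rangle$. The maximally mixed state on $V$ is fully separable, so it has value $0$.

Let $P$ project onto a Haar-random subspace of $V$ of dimension $s^2/2$. For a fixed unit vector $x\in V$, the quantity $\langle x,Px\rangle$ has distribution $\mathrm{Beta}(s^2/2,s^2/2)$. It exceeds $5/8$ with probability $e^{-\Omega(s^2)}$. The product unit vectors of $\mathbb C^s\otimes\mathbb C^s$ have a $1/16$-net of size $e^{O(s)}$. So for large $s$, with probability $0.99$, they all satisfy $\langle x,Px\rangle\le3/4$.

The projection of a fully product vector onto $V$ is again a product vector. On the above event we therefore have $\operatorname{Tr}P\sigma\le3/4$ for all $\sigma\in\mathrm{Sep}$, and

$$v_0(2P/s^2)\ge10\varepsilon\,(1-3/4)>2\varepsilon.$$

An $\varepsilon$-accurate estimator thus distinguishes the two cases with constant advantage. It needs $\Omega(s^2)=\Omega(r)$ copies. ∎

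### SM (H) Proof of Theorem 8

Take the QMMW class, and set $\kappa=\varepsilon/4$ and $\gamma=\kappa(\varepsilon/20)^2$. If $d<\gamma^{-2}$, perform tomography and prepare an equilibrium of the game for the estimate. Assume now that $d\ge\gamma^{-2}$.

*The generator.* Let $\sigma_G$ be the output of Theorem 1 for $\Psi_\kappa$ at accuracy $\gamma$. Independent runs supply independent copies of this fixed state. Since $\Psi_0-\kappa\le\Psi_\kappa\le\Psi_0$,

$$\lambda_{\max}(\rho-\sigma_G)\le v_0+\gamma+\kappa\le v_0+\varepsilon.$$

*The best response is nearly an equilibrium strategy.* Put

$$f(\sigma,D)=\operatorname{Tr}D(\rho-\sigma)-\kappa\|D\|_2^2.$$

By the minimax theorem, some $D^*\in\mathcal D$ satisfies $f(\sigma,D^*)\ge v_\kappa$ for all $\sigma\in\mathrm{Sep}$. Let $D^\circ$ maximize $f(\sigma_G,\cdot)$ over $\mathcal D$, and define the deficit $g(D)=f(\sigma_G,D^\circ)-f(\sigma_G,D)$.

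On $\mathcal D$, the function $g$ is convex, at most $3$, and $2$-Lipschitz in Hilbert–Schmidt norm. Strong concavity of $f$ gives

$$g(D)\ge\kappa\|D-D^\circ\|_2^2. \tag{9}$$

By Theorem 1, $f(\sigma_G,D^\circ)\le v_\kappa+\gamma$. Since $\sigma_G$ is within $\gamma$ of $\mathrm{Sep}$, also $f(\sigma_G,D^*)\ge v_\kappa-\gamma$. Hence $g(D^*)\le2\gamma$.

*Preparing a good response.* Apply Lemma 5 with a single block, $\tau=(\rho+\sigma_G)/2$, $\theta=\gamma^2$ and $\delta=\gamma$. With one block, $\mathrm{Sep}_C$ is the set of all states.

Both $\rho$ and $\sigma_G$ are at most $2\tau$. By (7), compression by $\Pi$ moves each of them by at most $3\gamma$ in Hilbert–Schmidt norm. Thus $g(\Pi D^\circ\Pi)\le6\gamma$, and item 2 of Lemma 5 gives a candidate state with deficit at most $12\gamma$.

For a state $D$, swap tests estimate $f(\sigma_G,D)$ from $O(\gamma^{-2})$ copies of $\rho$, $\sigma_G$ and $D$. Apply Lemma 7 with $\chi=\rho\otimes\sigma_G$, $\varphi=-f(\sigma_G,\cdot)$ and $\eta=\gamma$. With probability at least $1-\gamma$, it selects a candidate of deficit at most $23\gamma$.

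Let $\sigma_D$ be the unconditional output of the selected channel on an unused program, where the programs are prepared to error $\gamma$. Failure of the search adds at most $3\gamma$ to the deficit, and the preparation error adds at most $2\gamma$. By convexity, $g(\sigma_D)\le28\gamma$. Then (9) gives

$$\|\sigma_D-D^*\|_2\le(\sqrt{28}+\sqrt2)\sqrt{\gamma/\kappa}\le7\varepsilon/20.$$

For every $\sigma\in\mathrm{Sep}$ we have $\|\rho-\sigma\|_2\le\sqrt2$, and therefore

$$\operatorname{Tr}\sigma_D(\rho-\sigma)\ge f(\sigma,D^*)-\varepsilon/2\ge v_0-\kappa-\varepsilon/2\ge v_0-\varepsilon.$$

This stage uses $\mathrm{poly}(1/\varepsilon)$ copies of $\rho$ and $\sigma_G$, and each copy of $\sigma_G$ costs $\mathrm{poly}(1/\varepsilon)$ copies of $\rho$. ∎
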